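# Soft Newton: Bethe Permanents and Nonlinear Perron Problems in Nearly Linear Time at Polylogarithmic Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix scaling has fast high-accuracy solvers, but the Bethe and fractional Bethe approximations to the Gibbs law over permutations have had nothing comparable. Their entropy is concave on the Birkhoff polytope without being concave entry by entry, which rules out the methods behind fast scaling. We obtain a solver from monotonicity. Call a map $L$-*soft* if its Jacobian is row-stochastic and each mixed second derivative is bounded by $L$ times the product of the two first derivatives. For every soft map, Newton's method on the discounted fixed-point equation converges quadratically once a local norm of the residual is below a threshold independent of dimension and discount. If the map has an additive eigenvector of range at most $R\ge 1/L$, then $O(LR\log(2R/\varepsilon))$ diagonally dominant linear solves reach residual $\varepsilon\le1/L$. No convexity or spectral gap is assumed.

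For $n\times n$ scores in an interval of length $W$, this computes the Bethe permanent and the curvature-matched Rook map in time $\tilde O(n^2(1+W))$, with polylogarithmic dependence on accuracy. For an arbitrary nonnegative matrix with $m$ nonzero entries the time is $\tilde O(mn)$. The same theorem gives nearly linear time for $p$-norms of nonnegative matrices at fixed $p$ and, under range bounds, for entropy-regularized stochastic games and CES exchange markets with substitutes. Times are expected numbers of real arithmetic operations.

## 1. Introduction

A duality map is useful to an optimizer only if it is cheap to evaluate. For a block constrained to the Birkhoff polytope $\mathcal B_n$ of doubly stochastic matrices, the Rook optimizer [5] builds its map from the variational problem

$$\Phi_\gamma(S)=\max_{B\in\mathcal B_n}F(B),\qquad F(B)=\langle S,B\rangle+H_\gamma(B),\tag{1}$$

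$$H_\gamma(B)=-\sum_{ij}B_{ij}\log B_{ij}-\gamma\sum_{ij}(1-B_{ij})\log(1-B_{ij}).$$

We take $\gamma\in[-1,0]$ and write $B_\gamma(S)$ for the maximizer, which is unique when $\gamma>-1$. The case $\gamma=0$ is matrix scaling. At $\gamma=-1$, $e^{\Phi_\gamma(S)}$ is the Bethe permanent of $(e^{S_{ij}})$, which approximates the permanent within a factor $2^{n/2}$ [4, 20, 28]. Rook uses $\gamma_n=-1+1/n$, the value that reproduces the covariance of a uniform permutation.

Moving from $\gamma=0$ to $\gamma_n$ has a computational price. The second derivative of $-H_\gamma$ in one entry is $1/B_{ij}+\gamma/(1-B_{ij})$, which is negative for large entries. Problem (1) is therefore not a flow problem with convex edge costs. The homotopy–Newton solver of [5] spends $O(n^3)$ per step, comes without a bound on the number of steps needed, and is aimed at small widths. General cutting-plane methods take time cubic in the number of entries [22].

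We prove that (1) reduces to a short sequence of sparse linear solves, and that the reason has nothing to do with convexity. The argument isolates a class of monotone maps (Section 2), and a variance inequality gives the whole class a Newton region of absolute size (Section 3). One homotopy then solves the nonlinear eigenproblem of every map in the class, in a number of steps independent of dimension (Section 4). Fractional Bethe messages belong to the class (Section 5), as do several problems unrelated to permanents (Section 6). The step count is linear in the range of the solution in logarithmic coordinates, so the total time is nearly linear when that range is polylogarithmic.

Throughout, time counts real arithmetic operations, including $\exp$ and $\log$, in expectation over the randomness of a linear solver. The notation $\tilde O$ hides powers of the logarithms of the dimension, of $1/\varepsilon$, and of the other parameters in the statement.

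## 2. Soft monotone maps

Write $\operatorname{sp}(x)=\max_ix_i-\min_ix_i$ for the *range* of a vector. Products, powers, absolute values and inequalities of vectors are entrywise.

A $C^2$ map $T:\mathbb R^N\to\mathbb R^N$ is $L$-*soft* if its Jacobian $P(x)=DT(x)$ is row-stochastic at every $x$ and

$$|\partial_j\partial_kT_i(x)|\le L\,P_{ij}(x)P_{ik}(x)\qquad(j\ne k).\tag{2}$$

The main examples are *circuits*, in which each coordinate is a gate

$$T_i(x)=b_i+\frac1{\kappa_i}\log\sum_jw_{ij}e^{\kappa_ix_j},\qquad w_{ij}\ge0,\quad\sum_jw_{ij}=1.$$

Exponent $\kappa_i=0$ means $b_i+\sum_jw_{ij}x_j$. A gate has $\partial_j\partial_kT_i=-\kappa_iP_{ij}P_{ik}$ for $j\ne k$, so a circuit is $L$-soft whenever all $|\kappa_i|\le L$. Its *size* is the number of nonzero weights, and feedback is allowed.

In the variables $e^{x_j}$, exponents $1$, $0$ and $-1$ give weighted sums, geometric means and harmonic sums. Gates with positive exponent are convex and gates with negative exponent are concave. A circuit may contain both.

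Averaging the Jacobian along a segment gives

$$\min_j(x_j-y_j)\le T_i(x)-T_i(y)\le\max_j(x_j-y_j).\tag{3}$$

Thus $T$ commutes with adding constants and is nonexpansive for both $\|\cdot\|_\infty$ and $\operatorname{sp}$. The *nonlinear Perron problem* asks for $x$ and $\nu$ with $T(x)=x+\nu\mathbf 1$, and we measure its residual by $\operatorname{sp}(T(x)-x)$.

If $T$ has a fixed point $y$, apply (3) at the largest and smallest coordinates of $x-y$. This shows that $T(x)-x$ has a nonpositive and a nonnegative coordinate, so

$$\|T(x)-x\|_\infty\le\operatorname{sp}(T(x)-x).\tag{4}$$

## 3. A local norm and the variance inequality

For a discount $\alpha>0$ and a scalar $\nu$, define the residual and the Green matrix

$$r(x)=T(x)-\nu\mathbf 1-(1+\alpha)x,\qquad G_x=\big((1+\alpha)I-P(x)\big)^{-1}.$$

The Neumann series shows that $G_x\ge I/(1+\alpha)$ entrywise and $G_x\mathbf 1=\mathbf 1/\alpha$. The Newton step for $r=0$ is $x^+=x+G_xr(x)$.

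A Taylor estimate in the sup norm guarantees convergence only within distance of order $\alpha$ from the solution. We use instead the local norm and decrement

$$\|s\|_x=\big\|G_x|s|\big\|_\infty,\qquad\lambda(x)=\|r(x)\|_x .$$

This norm is the largest expected discounted sum of $|s|$ along the Markov chain $P(x)$. Condition (2) bounds the Taylor error in a direction $h$ by the one-step variance of the same chain,

$$V_x(h)=P(x)h^2-(P(x)h)^2 .$$

These variances telescope, however slowly the chain mixes.

**Proposition 1 (Variance inequality)** *For every $\alpha>0$ and every vector $s$,*

$$\boxed{\ \|V_x(G_xs)\|_x\le2\|s\|_x^2.\ }\tag{5}$$

**Theorem 2 (Dimension-free Newton region)** *Let $T$ be $1$-soft, and let $\alpha>0$ and $\nu$ be arbitrary. If $\lambda(x)\le1/8$, then*

$$\boxed{\ \lambda(x^+)\le2\lambda(x)^2,\ }\tag{6}$$

*and $r$ has a zero within sup-norm distance $1/6$ of $x$.*

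Inequality (6) plays the role that self-concordance plays for convex functions [25]. Here there need be no objective function, and the Jacobian need not be symmetric or reversible.

## 4. One homotopy for every soft map

Replacing $T(x)$ by $LT(x/L)$ reduces to $L=1$. Given $R\ge1$ and $0<\varepsilon\le1$, the solver lowers the discount geometrically.

1. Set $x=0$, $\nu=\min_iT_i(0)$ and $\alpha=24R$.
2. While $\alpha>\varepsilon/R$:
   - take one Newton step;
   - with $c=\min_ix_i$, replace $(x,\nu)$ by $(x-c\mathbf 1,\ \nu+\alpha c)$;
   - replace $\alpha$ by $\max\{\alpha/(1+\frac1{100R}),\ \varepsilon/R\}$.
3. Take $\lceil\log_4(1/\varepsilon)\rceil$ more Newton steps and return $x$.

Each Newton step may be computed with sup-norm error $\varepsilon^2/(400R)$.

**Theorem 3 (Nonlinear Perron problems)** *Let $T$ be $L$-soft, and let $0<\varepsilon\le1/L\le R$ be given. Suppose some $x^*$ satisfies $\operatorname{sp}(x^*)\le R$ and $\operatorname{sp}(T(x^*)-x^*)\le\varepsilon$. The solver returns $x$ with $\operatorname{sp}(T(x)-x)\le5\varepsilon$ after*

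$$\boxed{\ O\big(LR\log(2R/\varepsilon)\big)\ }\tag{7}$$

*Newton steps. If the Jacobian has at most $m$ nonzero entries and $T$ and $DT$ can be evaluated in time $O(m)$, as for a circuit of size $m$, the total time is $\tilde O(mLR)$.*

The time bound uses the directed Laplacian solver of [14, 15]. Alternatively, with $Q=P/(1+\alpha)$, the product $G=(1+\alpha)^{-1}\prod_{k\ge0}(I+Q^{2^k})$ can be cut off after $O(\log(2R/\varepsilon))$ factors. This is the Newton–Schulz iteration for an inverse. It gives a deterministic solver that uses $O(LR\log^2(2R/\varepsilon))$ matrix products in place of the linear solves.

## 5. The fractional Bethe map and its guarantees

We allow scores $S_{ij}=-\infty$, which force $B_{ij}=0$. The *support* is the bipartite graph of the $m$ finite entries, and we assume it contains a perfect matching. Adding constants to rows and columns shifts $\Phi_\gamma$ by their sum and preserves the maximizers, so we may take $S\le0$. Put $A_{ij}=e^{S_{ij}}$ and $\theta=-\gamma\in[0,1]$.

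A Bethe maximizer can lie on the boundary of $\mathcal B_n$, where messages diverge. We therefore first allow unmatched mass at a price $K\ge1$. Let $\mathcal Q$ be the set of doubly substochastic matrices on the support. For $B\in\mathcal Q$, write $s_i$ and $t_j$ for the row and column slacks and $\mu(B)=\sum_is_i=\sum_jt_j$. Define

$$F_K(B)=F(B)-\sum_is_i\log s_i-\sum_jt_j\log t_j-K\mu(B),\tag{8}$$

which agrees with $F$ on $\mathcal B_n$.

Set $\eta=e^{-(K+1-\theta)/2}$. For positive messages $y,z$ on the edges, form the full and leave-one-out sums

$$u_i=\eta+\sum_kA_{ik}y_{ik},\quad u_{ij}=u_i-A_{ij}y_{ij},\qquad v_j=\eta+\sum_kA_{kj}z_{kj},\quad v_{ij}=v_j-A_{ij}z_{ij}.$$

The message equations are

$$\boxed{\ 1/y_{ij}=v_j^{1-\theta}v_{ij}^{\theta},\qquad1/z_{ij}=u_i^{1-\theta}u_{ij}^{\theta}.\ }\tag{9}$$

The fractional coefficient is simply the weight in a geometric mean of the Sinkhorn update and the belief-propagation update. In the coordinates $\log y$ and $-\log z$, every operation is a gate of exponent $1$, $0$ or $-1$.

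**Proposition 4 (Messages form a soft circuit)** *Let $S\le0$, $K\ge1$ and $R=K+1+2\log(2n)$. Equations (9) are the fixed-point equations of a $1$-soft circuit of size $O(m)$, normalized by one ground coordinate. The circuit has a fixed point of range at most $R$. For $0<\delta<1$, a matrix $\bar B\in\mathcal Q$ with $F_K(\bar B)\ge\max_{\mathcal Q}F_K-\delta$ can be computed in $O(R\log(mR/\delta))$ Newton steps.*

It remains to choose $K$ large enough to remove the slack. For $0<\phi\le1$, call the support $\phi$-*expanding* if every set $I$ of at most $n/2$ rows, or of at most $n/2$ columns, has at least $(1+\phi)|I|$ neighbors. A complete support is $1$-expanding.

**Theorem 5 (Bethe and fractional Bethe maps)** *Let $\gamma\in[-1,0]$ and $0<\varepsilon<1$, and let the support of $S$ contain a perfect matching. One can compute $\Phi_\gamma(S)$ to additive error $\varepsilon$ and, if $\gamma>-1$, compute $B_\gamma(S)$ to Frobenius error $\varepsilon/\sqrt{1+\gamma}$. Uniformly in $\gamma$, the time is*

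*(a) $\tilde O(m(1+W)/\phi)$ if the finite scores lie in an interval of length $W$ and the support is $\phi$-expanding for a given $\phi$. In particular it is $\tilde O(n^2(1+W))$ when all scores are finite.*

*(b) $\tilde O(mn)$ in all cases, with no dependence on the magnitudes of the scores.*

At $\gamma_n$ the factor $1/\sqrt{1+\gamma}$ is $\sqrt n$, which is absorbed by the logarithms. Part (a) therefore evaluates the Rook map in nearly linear time even when the entries of $A$ differ by quasipolynomial factors. Part (b) evaluates it at every temperature for the cost of the Hungarian method, up to logarithms.

## 6. Norms, games, and markets

The first consequence needs no range assumption, because a small perturbation of the input supplies one.

**Corollary 6 (Matrix norms)** *Fix $1<p<\infty$. The norm $\|A\|_{p\to p}$ of any nonnegative $n\times n$ matrix with $m$ nonzero entries can be computed to relative error $\varepsilon$ in time $\tilde O(m+n)$.*

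Next consider a turn-based stochastic game with rewards $c_{sa}\in[-1,1]$, discount factor $\beta\in(0,1)$, reference policy $\pi$ and temperature $\tau\le1$. Its regularized value $J^*$ solves

$$J_s=\pm\tau\log\sum_a\pi(a\mid s)e^{\pm Q_{sa}/\tau},\qquad Q_{sa}=c_{sa}+\beta\sum_{s'}\Pr(s'\mid s,a)J_{s'},\tag{10}$$

where the sign depends on which player owns $s$.

**Corollary 7 (Regularized games)** *Suppose the game has $m$ nonzero transition probabilities and a bound $H\ge\operatorname{sp}(J^*)$ is given. Then $J^*$ can be computed to sup-norm error $\varepsilon$ in time $\tilde O(m(1+H)/\tau)$. For given $H$, the horizon $1/(1-\beta)$ enters only through logarithms.*

Finally consider an exchange market with goods in unit supply, endowments $w_{ij}$, and constant elasticity of substitution $\sigma\ge1$. Agent $i$ has preference weights $a_{ij}\ge0$ summing to one. At prices $p$, the agent's income, price index and demand are

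$$I_i=\sum_jw_{ij}p_j,\qquad\Pi_i=\Big(\sum_ja_{ij}p_j^{1-\sigma}\Big)^{1/(1-\sigma)},\qquad d_{ij}=a_{ij}p_j^{-\sigma}\Pi_i^{\sigma-1}I_i.\tag{11}$$

At $\sigma=1$ the index is the weighted geometric mean.

**Corollary 8 (Exchange markets)** *Suppose $a$ and $w$ have $m$ nonzero entries in total and, for a given $U\ge2$, some equilibrium has all prices and incomes in $[1/U,U]$. Prices at which the total demand for every good lies in $[e^{-\varepsilon},e^\varepsilon]$ can be computed in time $\tilde O(m\sigma\log U)$.*

## 7. Related work

Vontobel [28] proved concavity of the Bethe entropy and studied the convergence of belief propagation. Chertkov and Yedidia [13] developed the fractional family for permanents. Williams and Lau [29] proved that belief propagation contracts when unmatched vertices are allowed, at a rate that deteriorates as their weight decreases. Recent polynomial-time algorithms improve on the Bethe approximation factor [3, 17, 21, 24]. Theorem 5 concerns the cost of evaluating (1) and leaves that factor unchanged.

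The closest running times are those for matrix scaling and balancing [2, 16] and for Perron vectors of matrices [1]. They are nearly linear up to a dependence on the logarithmic range of the solution. For scaling, convex-cost flow algorithms remove that dependence [12]. These results use a convex potential or a linear operator, and Theorem 3 needs neither. Maps built from means are a classical subject of nonlinear Perron–Frobenius theory [26]. We know of no earlier bound polynomial in the size, $LR$ and $\log(1/\varepsilon)$ for general circuits with exponents of both signs.

For the problems of Section 6, Boyd's iteration for $p$-norms [8] was shown in [7] to run in time polynomial in $n$ and $1/\varepsilon$. The bounds of [10, 11] for regularized control and games are polynomial in the horizon. Markets with gross substitutes have polynomial-time high-accuracy algorithms [6].

Several ingredients are borrowed. The discounted path is Browder's [9]. Decreasing a regularizer geometrically appears in [1, 14], and together with Newton steps for convex objectives in Euclidean norm in [23]. Proposition 1 is a discrete form of the quadratic-variation estimate for bounded semimartingales, which Tevzadze [27] used to solve quadratic backward stochastic equations in small increments. Short augmenting paths in expanders were used for permanents in [19]. What we add is the use of this estimate as a Newton theory for soft maps, and the resulting algorithms.

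## 8. Limitations

We do not obtain nearly linear time for the Bethe permanent of every nonnegative matrix. Our general bound is $\tilde O(mn)$, and at $\gamma=0$ the result of [12] is stronger. We prove no lower bound on the dependence on $LR$. Since gates with large exponents approximate maxima and minima, a polylogarithmic dependence would bear on the open complexity of mean-payoff games [30].

We do not analyze floating-point error and report no experiments. The constants and the Laplacian solver are chosen for the proof. Our homotopy and coordinates differ from those of [5], so the guarantees do not transfer to that implementation.

## References

[1] A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford. Perron–Frobenius theory in nearly linear time. In *Proc. SODA*, 2019.

[2] Z. Allen-Zhu, Y. Li, R. Oliveira, and A. Wigderson. Much faster algorithms for matrix scaling. In *Proc. FOCS*, 2017.

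[3] N. Anari. Beyond the Bethe approximation of the permanent. arXiv:2608.28031, 2026.

[4] N. Anari and A. Rezaei. A tight analysis of Bethe approximation for permanent. In *Proc. FOCS*, 2019.

[5] Anonymous. Rook: global permutation geometry for neural routing. Under review for OPT 2026.

[6] X. Bei, J. Garg, and M. Hoefer. Ascending-price algorithms for unknown markets. *ACM Trans. Algorithms*, 15, 2019.

[7] A. Bhaskara and A. Vijayaraghavan. Approximating matrix $p$-norms. In *Proc. SODA*, 2011.

[8] D. W. Boyd. The power method for $\ell^p$ norms. *Linear Algebra Appl.*, 9, 1974.

[9] F. E. Browder. Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. *Arch. Ration. Mech. Anal.*, 24, 1967.

[10] S. Cen, C. Cheng, Y. Chen, Y. Wei, and Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. *Oper. Res.*, 70, 2022.

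[11] S. Cen, Y. Wei, and Y. Chi. Fast policy extragradient methods for competitive games with entropy regularization. In *NeurIPS*, 2021.

[12] L. Chen et al. Maximum flow and minimum-cost flow in almost-linear time. In *Proc. FOCS*, 2022.

[13] M. Chertkov and A. B. Yedidia. Approximating the permanent with fractional belief propagation. *J. Mach. Learn. Res.*, 14, 2013.

[14] M. B. Cohen et al. Faster algorithms for computing the stationary distribution, simulating random walks, and more. In *Proc. FOCS*, 2016.

[15] M. B. Cohen et al. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. In *Proc. FOCS*, 2018.

[16] M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. In *Proc. FOCS*, 2017.

[17] D. Dong and V. Jain. A deterministic $(1+\varepsilon)^n$ approximation for the permanent of a nonnegative matrix. arXiv:2609.11049, 2026.

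[18] M. L. Fredman and R. E. Tarjan. Fibonacci heaps and their uses in improved network optimization algorithms. *J. ACM*, 34, 1987.

[19] D. Gamarnik and D. Katz. A deterministic approximation algorithm for computing the permanent of a 0,1 matrix. *J. Comput. Syst. Sci.*, 76, 2010.

[20] L. Gurvits. Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation. arXiv:1106.2844, 2011.

[21] S. Kudria, J. Luo, and M. Majid. Subexponential approximation of the permanent in deterministic polynomial time. arXiv:2609.10516, 2026.

[22] Y. T. Lee, A. Sidford, and S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. In *Proc. FOCS*, 2015.

[23] U. Marteau-Ferey, F. Bach, and A. Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. In *NeurIPS*, 2019.

[24] I. Narang and W. Perkins. Structural corrections to the Bethe approximation of the permanent. arXiv:2608.31061, 2026.

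[25] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[26] R. D. Nussbaum. Iterated nonlinear maps and Hilbert's projective metric, II. *Mem. Amer. Math. Soc.*, 79(401), 1989.

[27] R. Tevzadze. Solvability of backward stochastic differential equations with quadratic growth. *Stochastic Process. Appl.*, 118, 2008.

[28] P. O. Vontobel. The Bethe permanent of a nonnegative matrix. *IEEE Trans. Inf. Theory*, 59, 2013.

[29] J. Williams and R. Lau. Approximate evaluation of marginal association probabilities with belief propagation. *IEEE Trans. Aerosp. Electron. Syst.*, 50, 2014.

[30] U. Zwick and M. Paterson. The complexity of mean payoff games on graphs. *Theoret. Comput. Sci.*, 158, 1996.

## Appendix A. Proofs for soft maps

We use $\|G_xs\|_\infty\le\|s\|_x$ and $\|s\|_\infty\le(1+\alpha)\|s\|_x$ throughout. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

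**Variance (Proposition 1).** Drop the subscript on $G$ and put $h=Gs$, so that $Ph=(1+\alpha)h-s$. Since $(Ph-h)^2\ge0$,

$$(Ph)^2\ge2h\,Ph-h^2=(1+2\alpha)h^2-2hs\ge(1+\alpha)h^2-2hs.$$

Hence $0\le V_x(h)\le-G^{-1}h^2+2hs$. Applying the nonnegative matrix $G$ gives

$$GV_x(h)\le-h^2+2\|h\|_\infty G|s|\le2\|s\|_x^2\,\mathbf 1.\qquad\blacksquare$$

**Newton region (Theorem 2).** The Hessian of $T_i$ is symmetric. Its rows sum to zero because the rows of $P$ sum to one. Therefore

$$D^2T_i[h,g]=-\tfrac12\sum_{j\ne k}\partial_j\partial_kT_i\,(h_j-h_k)(g_j-g_k).$$

Also $V_x(h)_i=\frac12\sum_{j,k}P_{ij}P_{ik}(h_j-h_k)^2$. By (2) and Cauchy–Schwarz,

$$|D^2T(x)[h,g]|\le\sqrt{V_x(h)V_x(g)}.\tag{12}$$

Along $x+th$, the derivative of $P_{ij}$ is $\sum_{k\ne j}\partial_j\partial_kT_i\,(h_k-h_j)$. Its absolute value is at most $\operatorname{sp}(h)P_{ij}$. Grönwall's inequality and the formula $V_x(g)_i=\min_c\sum_jP_{ij}(g_j-c)^2$ give

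$$P(x+h)\le e^{\operatorname{sp}(h)}P(x),\qquad V_{x+h}(g)\le e^{\operatorname{sp}(h)}V_x(g).\tag{13}$$

Now let $\lambda=\lambda(x)$, $G=G_x$ and $h=Gr(x)$, so that $\operatorname{sp}(h)\le2\lambda$. Cauchy–Schwarz in each row of $G$ gives $\|\sqrt{ab}\|_x^2\le\|a\|_x\|b\|_x$ for $a,b\ge0$. Combining this with (12), (13) and (5), for every vector $s$ and every $t\in[0,1]$,

$$\big\|D^2T(x+th)[h,Gs]\big\|_x\le2\lambda e^{2\lambda}\|s\|_x.\tag{14}$$

The new residual is

$$r(x^+)=T(x+h)-T(x)-P(x)h=\int_0^1(1-t)\,D^2T(x+th)[h,h]\,dt.$$

By (14), $\|r(x^+)\|_x\le e^{2\lambda}\lambda^2$.

It remains to compare the norms at $x$ and $x^+$. Let $E=P(x^+)-P(x)$. Integrating (14) over $t$ shows that $EG$ has operator norm at most $2\lambda e^{2\lambda}<1/3$ for $\|\cdot\|_x$. Since $G_{x^+}=G(I-EG)^{-1}$,

$$\|s\|_{x^+}\le\big\|(I-EG)^{-1}|s|\big\|_x\le\tfrac32\|s\|_x .$$

Thus $\lambda(x^+)\le\frac32e^{1/4}\lambda^2\le2\lambda^2$.

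Under repeated exact steps the decrement shrinks by a factor of at least four, and each step has sup norm at most the current decrement. The iterates therefore converge to a zero of $r$ within distance $\frac43\lambda\le\frac16$. ∎

**Homotopy (Theorem 3).** Rescaling replaces $(L,R,\varepsilon)$ by $(1,LR,L\varepsilon)$, so assume $L=1$ and $\varepsilon\le1\le R$. The discount always satisfies $\alpha\ge\varepsilon/R$.

*Range of the iterates.* Suppose $\lambda(x)\le1/8$, and let $\hat x$ be the zero supplied by Theorem 2. Put $d=\hat x-x^*$ and $e=T(x^*)-x^*$. Then

$$T(\hat x)-T(x^*)=d+\nu\mathbf 1+\alpha\hat x-e.$$

Let $i$ maximize $d$ and let $j$ minimize it. By (3), $\nu+\alpha\hat x_i\le e_i$ and $\nu+\alpha\hat x_j\ge e_j$. Hence $\hat x_i-\hat x_j\le\varepsilon/\alpha\le R$. It follows that $\operatorname{sp}(d)=d_i-d_j\le2R$, then $\operatorname{sp}(\hat x)\le3R$, and finally

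$$\operatorname{sp}(x)\le4R.\tag{15}$$

*Inexact steps.* Suppose $\lambda(x)\le1/8$ and $\|\tilde x-x^+\|_\infty\le\xi=\varepsilon^2/(400R)$. The residuals at $\tilde x$ and $x^+$ differ by at most $(2+\alpha)\xi$. By (13), $\|P(\tilde x)-P(x^+)\|_\infty\le e^{2\xi}-1\le4\xi$. The identity

$$G_{\tilde x}=G_{x^+}+G_{\tilde x}\big(P(\tilde x)-P(x^+)\big)G_{x^+}$$

then gives

$$\lambda(\tilde x)\le\Big(1+\frac{4\xi}\alpha\Big)\lambda(x^+)+\frac{(2+\alpha)\xi}\alpha\le2\lambda(x)^2+\xi\Big(1+\frac3\alpha\Big)\le2\lambda(x)^2+\frac\varepsilon{100}.\tag{16}$$

*The loop invariant.* We show that $\lambda\le1/8$ whenever the loop condition is tested. Initially,

$$\operatorname{sp}(T(0))\le\operatorname{sp}(T(x^*))+\operatorname{sp}(x^*)\le3R,$$

so $\lambda\le3R/\alpha=1/8$.

By (16), the Newton step in the loop brings $\lambda$ below $1/16$. The shift changes neither the residual nor the Jacobian, and by (15) it makes $\|x\|_\infty\le4R$. Lowering $\alpha$ to $\alpha'$ replaces the residual by $r+(\alpha-\alpha')x$ and the Green matrix by $G'=G+(\alpha-\alpha')G'G$. The new decrement is at most

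$$\lambda+\frac{\alpha-\alpha'}{\alpha'}\big(\lambda+\|x\|_\infty\big)\le\frac1{16}+\frac{1/16+4R}{100R}<\frac18.$$

*Termination.* The loop runs $O(R\log(24R^2/\varepsilon))=O(R\log(2R/\varepsilon))$ times and ends with $\alpha=\varepsilon/R\le1$. By (16), each further step replaces $\lambda$ by at most $\lambda/4+\varepsilon/100$. The output therefore has $\lambda\le\varepsilon/4$ and $\|r\|_\infty\le\varepsilon/2$. With (15),

$$\operatorname{sp}(T(x)-x)\le\operatorname{sp}(r)+\alpha\operatorname{sp}(x)\le5\varepsilon.$$

*Cost of a step.* We use the following result of [14, 15]. Let $M$ be an invertible row diagonally dominant $N\times N$ matrix with $O(m)$ nonzero entries. Suppose $M$ and its diagonal have condition numbers at most $\chi$. A vector $h$ with $\|Mh-r\|_2\le\delta\|r\|_2$ can then be found, with high probability, in time $O(m\log^{O(1)}(N\chi/\delta))$.

For $M=(1+\alpha)I-P$ we may take $\chi=N(2+\alpha)/\alpha$. Our residuals satisfy $\|r\|_\infty\le(1+\alpha)/8\le4R$. The choice $\delta=\alpha\xi/(4R\sqrt N)$ gives $\|Mh-r\|_\infty\le\alpha\xi$, and hence $\|h-Gr\|_\infty\le\xi$. The first of these inequalities can be checked in time $O(m)$, and the solve is repeated if it fails. Each step takes expected time $\tilde O(m)$. ∎

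## Appendix B. Proofs for the fractional Bethe map

Sums over entries run over the support, and $m\ge n$. We use Vontobel's theorem [28] that

$$\omega(w)=\sum_k\big[-w_k\log w_k+(1-w_k)\log(1-w_k)\big]$$

is concave on the probability simplex. We also use

$$|a\log a-b\log b|\le|a-b|\log(1/\xi)+\xi\qquad(a,b\in[0,1],\ 0<\xi\le1).\tag{17}$$

To see (17), put $d=|a-b|$. By concavity, the increment of $-x\log x$ over an interval of length $d$ lies between $-d$ and $d\log(1/d)$. Its absolute value is thus at most $d\log(e/d)$, and the right side of (17) is the tangent to this concave function at $\xi$.

**The circuit (Proposition 4).** Introduce a ground coordinate with $T_0(x)=x_0$. For a row $i$ with edges $e_1,\dots,e_d$, introduce prefix and suffix sums

$$a_0=b_{d+1}=\tfrac\eta2e^{x_0},\qquad a_k=a_{k-1}+A_{e_k}y_{e_k},\qquad b_k=b_{k+1}+A_{e_k}y_{e_k}.$$

Set $u_{e_k}=a_{k-1}+b_{k+1}$ and $u_i=a_d+b_{d+1}$. Treat the columns in the same way, with $z$ and $e^{-x_0}$.

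Take as coordinates the logarithms of $y$ and of the row quantities, and the negated logarithms of $z$ and of the column quantities. Row additions are gates of exponent $1$, column additions are gates of exponent $-1$, and the equations (9) are gates of exponent $0$. There are $O(m)$ gates with at most two inputs each. Fixed points with $x_0=0$ correspond exactly to solutions of (9).

If all messages lie in $[\eta/(2n),1/\eta]$, then all of $u_i,u_{ij},v_j,v_{ij}$ lie in $[\eta,2n/\eta]$. The update defined by (9) therefore maps this box to itself, and Brouwer's theorem gives a solution. All its quantities lie in $[\eta/(2n),2n/\eta]$, so its range is at most $2\log(2n/\eta)\le R$.

**From messages to a near-maximizer (Proposition 4).** Let $0<\zeta<1$. Theorem 3 and (4) give $x$ with $\|T(x)-x\|_\infty\le\zeta/(n+3)$. Shift it so that $x_0=0$, read off $y,z$, and recompute $u,v$ exactly from them.

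Each equation in (9) passes through at most $n+3$ layers of nonexpansive gates, so it holds within a factor $e^{\pm\zeta}$. In particular $y,z\le e/\eta$, and consequently all of $y,z,u,v$ have logarithms of size $O(R)$.

Define $p_{ij}=A_{ij}y_{ij}/u_i$ and $q_{ij}=A_{ij}z_{ij}/v_j$. Row $i$ of $p$ has slack $\eta/u_i$, and column $j$ of $q$ has slack $\eta/v_j$. Since $1-p_{ij}=u_{ij}/u_i$ and $1-q_{ij}=v_{ij}/v_j$, both of

$$\log p_{ij}+\theta\log(1-q_{ij})\quad\text{and}\quad\log q_{ij}+\theta\log(1-p_{ij})\tag{18}$$

are within $\zeta$ of $S_{ij}-\log u_i-\log v_j$. Subtract the two expressions. Both $\log b$ and $-\theta\log(1-b)$ are nondecreasing, so $|\log p_{ij}-\log q_{ij}|\le2\zeta$ and hence $|p_{ij}-q_{ij}|\le2\zeta$. We output the entrywise minimum $\bar B=\min(p,q)\in\mathcal Q$.

Let $f(b)=-b\log b+\theta(1-b)\log(1-b)$. For a nonnegative vector $w$ with slack $s=1-\sum_kw_k\ge0$, put

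$$\psi(w)=\tfrac12\sum_kf(w_k)-s\log s.$$

This function is concave, because it is the sum of concave terms

$$\tfrac\theta2\,\omega(w,s)-\tfrac{1-\theta}2\sum_kw_k\log w_k-\big(1-\tfrac\theta2\big)s\log s-\tfrac\theta2(1-s)\log(1-s).$$

On pairs of a row-substochastic and a column-substochastic matrix, define the concave function

$$\mathcal F(X,Y)=\sum_i\psi(X_{i\cdot})+\sum_j\psi(Y_{\cdot j})+\tfrac12\sum_{ij}(S_{ij}+K)(X_{ij}+Y_{ij})-Kn.$$

It satisfies $\mathcal F(B,B)=F_K(B)$. Its two gradients at $(p,q)$ are

$$g_{ij}=\tfrac12f'(p_{ij})+\log\frac\eta{u_i}+1+\frac{S_{ij}+K}2,\qquad g'_{ij}=\tfrac12f'(q_{ij})+\log\frac\eta{v_j}+1+\frac{S_{ij}+K}2,$$

where $f'(b)=-\log b-\theta\log(1-b)-1-\theta$.

By (18) and the identity $2\log\eta+K+1-\theta=0$, we have $|g_{ij}+g'_{ij}|\le\zeta$. Also $|g'_{ij}|=O(R)$, because $S_{ij}-\log q_{ij}=\log(v_j/z_{ij})$. For every $B\in\mathcal Q$, concavity gives

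$$F_K(B)\le\mathcal F(p,q)+\langle g+g',B-p\rangle+\langle g',p-q\rangle\le\mathcal F(p,q)+O(mR\zeta).$$

Passing from $(p,q)$ to $(\bar B,\bar B)$ lowers entries by at most $2m\zeta$ in total. This cannot decrease the term involving $S\le0$. The term involving $K$ changes by at most $Km\zeta$. By (17), the entropy terms change by $O(m\zeta\log(e/\zeta))$. Therefore

$$\max_{\mathcal Q}F_K-F_K(\bar B)=O\big(m\zeta(R+\log(e/\zeta))\big).$$

This is at most $\delta$ when $\zeta$ is a small constant times $(\delta/(mR))^2$. The step count follows from (7). ∎

**Removing the slack (Theorem 5).** Say that $S\le0$ has *repair constants* $\ell\ge1$ and $D\ge0$ if every $B\in\mathcal Q$ admits a doubly stochastic $B'$ on the support with

$$\sum_{ij}|B'_{ij}-B_{ij}|\le\ell\,\mu(B),\qquad\langle S,B-B'\rangle\le D\,\mu(B).$$

Only the existence of $B'$ is needed. Set

$$\xi=\frac{\varepsilon^2}{40\ell m},\qquad K=1+D+(2\ell+2)\log(1/\xi).$$

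Apply Proposition 4 with $\delta=m\xi$. This takes time $\tilde O(m(\ell+D))$ and produces $\bar B$. Let $B'$ be its repair.

Apply (17) to the $2m$ entropy terms on edges and the $2n$ terms on slacks. By the choice of $K$,

$$F(B')=F_K(B')\ge F_K(\bar B)+\mu(\bar B)-4m\xi.$$

On the other hand, $F(B')\le\Phi_\gamma(S)\le F_K(\bar B)+m\xi$. Together these give

$$\mu(\bar B)\le5m\xi,\qquad|F_K(\bar B)-\Phi_\gamma(S)|\le4m\xi,\qquad F(B')\ge\Phi_\gamma(S)-5m\xi.$$

So $F_K(\bar B)$ is the required approximation to the value.

Next, $H_\gamma=(1+\gamma)H_0+\theta H_{-1}$. Here $H_{-1}$ is concave on $\mathcal B_n$ by Vontobel's theorem, and $H_0$ is $1$-strongly concave in Frobenius norm. For $\gamma>-1$ it follows that $\|B'-B_\gamma(S)\|_F^2\le10m\xi/(1+\gamma)$. Also $\|\bar B-B'\|_F\le5\ell m\xi$. Hence $\|\bar B-B_\gamma(S)\|_F\le\varepsilon/\sqrt{1+\gamma}$.

It remains to find repair constants in the two cases.

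*Case (a).* Shift the finite scores into $[-W,0]$. Take a matching that is not perfect and an unmatched row. Let $I_k$ be the set of rows reachable from that row by alternating paths of length at most $2k$. Unless a neighbor of $I_k$ is unmatched, $|I_{k+1}|$ exceeds the number of neighbors of $I_k$ by one.

By expansion and Hall's condition, within $O(\phi^{-1}\log(2n))$ rounds the search either finds an augmenting path or reaches more than $n/2$ matched edges. The same holds for a search from an unmatched column. If the two searches share a matched edge, their union contains an augmenting path. So there is always an augmenting path of length at most $\ell=O(\phi^{-1}\log(2n))$.

Every $B\in\mathcal Q$ is a convex combination of matchings. Completing each of them along such paths gives repair constants $\ell$ and $D=\ell W$.

*Case (b).* The Hungarian method runs in time $O(n(m+n\log n))$ [18]. It supplies row and column shifts after which $S\le0$ and $S=0$ on a perfect matching $M$.

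For $B\in\mathcal Q$, regard $M-B$ as a flow. Positive entries are directed from rows to columns and negative entries from columns to rows. The supplies and demands are the slacks of $B$. Decompose this flow into directed cycles and simple paths. The paths have total value $\mu(B)$, and we add only the paths to $B$.

The result $B'$ is doubly stochastic and lies entrywise between $B$ and $M$. Each path has at most $2n$ edges. Entries increase only on $M$, where $S=0$, so $\langle S,B'-B\rangle\ge0$. This gives $\ell=2n$ and $D=0$. ∎

## Appendix C. Proofs for norms, games, and markets

By (3), $\operatorname{sp}(T^k(x)-x)\le k\operatorname{sp}(T(x)-x)$ for every soft map.

**Norms (Corollary 6).** Assume $A\ne0$ and scale its largest entry to one, so that its norm is at least one. Put $\tilde A=A+\eta\mathbf 1\mathbf 1^\top$ with $\eta=\varepsilon/n$. This changes the norm by at most $\varepsilon$. Let

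$$\Psi(u)=\big(\tilde A^\top(\tilde Au)^{p-1}\big)^{1/(p-1)}.$$

For every $u>0$,

$$\min_j\big(\Psi(u)_j/u_j\big)^{p-1}\le\|\tilde A\|_{p\to p}^p\le\max_j\big(\Psi(u)_j/u_j\big)^{p-1}.\tag{19}$$

The lower bound follows from $\langle u,\Psi(u)^{p-1}\rangle=\|\tilde Au\|_p^p$. For the upper bound, take $w\ge0$ and sum Hölder's inequality $(\tilde Aw)_i^p\le(\tilde Au)_i^{p-1}\sum_j\tilde A_{ij}w_j^pu_j^{1-p}$ over $i$.

In logarithmic coordinates, $\Psi$ is a composition of four layers of gates:

1. Copy $u$ and compute $\sum_ju_j$.
2. Compute $v=\tilde Au$.
3. Copy $v$ and compute $(\sum_iv_i^{p-1})^{1/(p-1)}$.
4. Compute $\Psi(u)$.

Feeding the fourth layer into the first gives a $p$-soft circuit $T$ of size $O(m+n)$.

A nonnegative maximizer $u$ of $\|\tilde Au\|_p/\|u\|_p$ satisfies $\Psi(u)=e^{4\nu}u$ for some $\nu$, by the Lagrange condition. Its coordinates are therefore positive, with ratios at most $(2/\eta)^{1/(p-1)}$. Evaluate the layers at $u$ and subtract $k\nu$ from layer $k$. The result is an additive eigenvector of $T$ of range $O_p(\log(2n/\varepsilon))$.

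Theorem 3 now gives $x$ with $\operatorname{sp}(T^4(x)-x)=O(\varepsilon)$. Its fourth layer yields a vector for which the two sides of (19) agree within a factor $1+O_p(\varepsilon)$. Rescaling $\varepsilon$ finishes the proof. ∎

**Games (Corollary 7).** Fix a state $s_0$ and add $(1-\beta)J_{s_0}$ to the formula for $Q_{sa}$ in (10). The two families of equations then define a $(1/\tau)$-soft circuit $T$ of size $O(m)$ in the variables $(J,Q)$.

Put $c=(1-\beta)J^*_{s_0}$. Since $\|J^*\|_\infty\le1/(1-\beta)$, we have $|c|\le1$. The vector $(J^*,Q^*+\frac c2\mathbf 1)$ is an additive eigenvector of $T$ with eigenvalue $c/2$, and its range is at most $H+3$.

Let $\mathcal T$ be the original discounted operator on $J$. The $J$-block of $T^2(J,Q)$ differs from $\mathcal T(J)$ by a constant vector. Theorem 3 therefore gives $J$ with $\operatorname{sp}(\mathcal T(J)-J)\le(1-\beta)\varepsilon$ in the stated time.

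Since $\mathcal T(J+a\mathbf 1)=\mathcal T(J)+\beta a\mathbf 1$, adding a suitable constant to $J$ makes $\|\mathcal T(J)-J\|_\infty\le(1-\beta)\varepsilon$. The operator $\mathcal T$ is a $\beta$-contraction, so $\|J-J^*\|_\infty\le\varepsilon$. ∎

**Markets (Corollary 8).** Put

$$y_i=I_i^{1/\sigma}\Pi_i^{1-1/\sigma},\qquad\hat p_j=\Big(\sum_ia_{ij}y_i^\sigma\Big)^{1/\sigma}.$$

By (11), the total demand for good $j$ is $(\hat p_j/p_j)^\sigma$. In logarithmic coordinates, the formulas for $I$, $\Pi$, $y$ and $\hat p$ are gates of exponents $1$, $1-\sigma$, $0$ and $\sigma$. Feeding $\hat p$ back as $p$ gives a $\sigma$-soft circuit of size $O(m)$.

The assumed equilibrium is a fixed point. Both $\Pi_i$ and $y_i$ are means of numbers in $[1/U,U]$, so its range is at most $2\log U$. Theorem 3 and (4) give sup-norm residual at most $\varepsilon/(3\sigma)$ in the stated time. The map $p\mapsto\hat p$ has three nonexpansive layers, so $|\log(\hat p_j/p_j)|\le\varepsilon/\sigma$ for every $j$. ∎
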